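# On the limits of stability of Landweber iteration in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hein and Kazimierski proved that their accelerated Landweber iteration regularizes nonlinear ill-posed equations under a tangential cone condition and a null space condition, provided that the data space is uniformly smooth and the derivative is continuous. We determine how far the last two hypotheses can be weakened, for capped step sizes and separable solution spaces that are convex of power type. The method regularizes all such problems with continuous derivative if and only if the pair of spaces has an asymptotic smoothness property. This property fails for solutions in $L^q$ and data in $L^1$ or $L^\infty$, and also for some smooth data spaces. Continuity of the derivative can be dropped if and only if every bounded linear operator between the two spaces is compact. Finally, for Hilbert solution spaces, data in $L^p$ with $1<p<2$ and Lipschitz derivatives, convergence like $\theta^n$ for exact data gives the error $O(|\ln\delta|^{-2\ln\theta/\ln(p-1)})$ at noise level $\delta$. This order is attained whenever $\theta$ exceeds the cone constant.

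**Key words:** Landweber iteration, Banach spaces, tangential cone condition, asymptotic smoothness, lower bounds

**AMS subject classifications:** 47J06, 65J20, 46B20

## 1 Introduction

Let $F$ map a subset of a real Banach space $X$ into a real Banach space $Y$. We are concerned with the ill-posed equation

$$F(x)=y \tag{1}$$

when only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are known. Landweber iteration for (1) was analysed in Hilbert spaces in [5] and carried over to Banach spaces in [11] and [8]. Hein and Kazimierski [6] accelerated it by two adaptive step size rules.

The standard proof of the regularization property has two parts. One shows convergence for exact data, and then that each iterate depends continuously on the data. In [6] the first part needs only a smooth space $Y$ and a differentiable operator $F$. For the second part, [6, Theorem 5.3] assumes that $Y$ is uniformly smooth and that $F'$ is continuous. This excludes $L^1$ and $L^\infty$, the natural data spaces for impulsive and for uniform noise.

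Continuity of the iterates is not necessary for regularization. Clason and Nhu [2] treat discontinuous generalized derivatives in Hilbert spaces, for completely continuous operators whose linearizations satisfy a uniform compactness condition. Real and Jin [10] admit non-smooth operators and non-reflexive data spaces, under additional hypotheses that include compactness. One may therefore ask whether the two extra assumptions of [6] are artefacts of the proof.

We show that neither can be omitted, and we identify the spaces in which they can be relaxed. We are not aware of earlier necessity results of this kind. The obstruction is nonlinear. An early step converts small noise into an error in a direction which the derivative at that step can see, but which the derivative near the solution almost annihilates. The later steps cannot remove this error.

The same effect has a quantitative form in spaces covered by [6]. For data in $L^p$, $1<p<2$, the error can be logarithmic in $\delta$ although the benchmark source condition holds and the iteration converges linearly for exact data. By contrast, Jin [7] obtains the rate $O(\sqrt\delta)$ from this source condition for Hilbert data spaces and range invariant derivatives.

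Section 2 contains the assumptions and the smoothness property, and Section 3 recalls the algorithm. The two counterexamples are constructed in Section 4. In Section 5 we prove matching convergence results and deduce the characterizations. Section 6 determines the rate in $L^p$.

## 2 Preliminaries

For a nonzero vector $w$, let $D(w)$ be the set of functionals $f$ with $\|f\|=1$ and $\langle f,w\rangle=\|w\|$. The classical facts on Banach spaces used below can be found in [1] and [3].

Throughout, $Y$ is arbitrary, and $X$ is separable and $s$-convex for some $s\ge2$, hence reflexive. Let $1/s+1/s^*=1$ and let $J^*:X^*\to X$ be the gradient of $\frac1{s^*}\|\cdot\|^{s^*}$. This mapping is continuous, and $\|J^*\xi\|^{s-1}=\|\xi\|$. We write the Bregman distance as

$$\Delta(z,\xi):=\tfrac1s\|z\|^s+\tfrac1{s^*}\|\xi\|^{s^*}-\langle\xi,z\rangle .$$

By [12], see also [6, (4) and (5)], there are constants $C_s>0$ and $G\ge1$ with

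$$\Delta(z,\xi)\ge\tfrac{C_s}{s}\|z-J^*\xi\|^s, \tag{2}$$

$$\tfrac1{s^*}\|\xi-g\|^{s^*}\le\tfrac1{s^*}\|\xi\|^{s^*}-\langle g,J^*\xi\rangle+\tfrac{G}{s^*}\|g\|^{s^*}. \tag{3}$$

Fix $L\in(0,1)$, which may be arbitrarily small. A *problem* consists of an operator $F$, a solution $x^\dagger$ of (1) and a starting value $\xi_0\in X^*$. We call it *admissible* if the following hold.

**(A1)** $F$ is Fréchet differentiable on the open ball $B$ with centre $x^\dagger$ and radius $\varrho$. For $x,\tilde x\in B$ we have $\|F'(x)\|\le K$ and
$$\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le L\|F(\tilde x)-F(x)\|. \tag{4}$$

**(A2)** $\Delta(x^\dagger,\xi_0)<C_s\varrho^s/s$.

**(A3)** With $A:=F'(x^\dagger)$ we have $\mathcal N(A)\subseteq\mathcal N(F'(x))$ for all $x\in B$. Moreover, $x^\dagger=J^*\xi^\dagger$ for some $\xi^\dagger\in\xi_0+\mathcal N(A)^\perp$.

These are the conditions of [6], with the ball centred at $x^\dagger$ and without smoothness assumptions on the spaces. The last requirement is the optimality condition for a solution of minimal Bregman distance to the starting value. All of (A3) holds if $A$ is injective. We often use (4) in the form

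$$(1-L)\|F(\tilde x)-F(x)\|\le\|F'(x)(\tilde x-x)\|\le2\|F(\tilde x)-F(x)\|. \tag{5}$$

**Definition 2.1.** For a unit vector $w\in Y$, a bounded linear operator $T:X\to Y$ and a weakly null sequence $(h_k)$ in $X$, put

$$\omega(t):=\limsup_{k\to\infty}\frac{\|w+tTh_k\|-1}{t},\qquad t>0. \tag{6}$$

The pair $(X,Y)$ has *property (S)* if $\omega(t)\to0$ as $t\to0$ for all such $w$, $T$ and $(h_k)$.

The function $\omega$ is nonnegative and nondecreasing, because the norm is weakly lower semicontinuous and convex. Property (S) is a pointwise version of asymptotic uniform smoothness, a notion going back to Milman [9], tested only on sequences that come from $X$. The next lemma is a variant of Šmulyan's argument.

**Lemma 2.1.** *Assume (S). If $r_k\to r\ne0$ in $Y$, $f_k\in D(r_k)$ and $T:X\to Y$ is bounded and linear, then $(T^*f_k)$ is relatively compact.*

PROOF. Put $w=r/\|r\|$, so that $\langle f_k,w\rangle\to1$. We have
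$$\pm t\langle f_k,Th_k\rangle\le\|w\pm tTh_k\|-\langle f_k,w\rangle .$$
Hence (S) gives $\langle f_k,Th_k\rangle\to0$ whenever $h_k\rightharpoonup0$.

From any subsequence extract one with $T^*f_k\rightharpoonup g$. Choose unit vectors $z_k$ at which $T^*f_k-g$ attains its norm, and extract again so that $z_k\rightharpoonup z$. Then
$$\|T^*f_k-g\|=\langle f_k,T(z_k-z)\rangle-\langle g,z_k-z\rangle+\langle T^*f_k-g,z\rangle\to0.\qquad■$$

**Example 2.1.** Property (S) holds for every $X$ in the following cases.

- The norm of $Y$ is Fréchet differentiable away from zero. Then $\|w+tv\|=1+t\langle f,v\rangle+o(t)$ uniformly for bounded $v$, where $f\in D(w)$. This covers all uniformly smooth spaces.
- $Y=\ell^1$. Here weakly null sequences tend to zero in norm.
- $Y=c_0$. Here $\limsup_k\|w+tv_k\|\le\max\{1,t\sup_k\|v_k\|\}$ for $v_k\rightharpoonup0$.

**Example 2.2.** Property (S) fails in the following cases.

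- $X=L^q(0,1)$ with $1<q<\infty$, and $Y=L^1(0,1)$. Let $T$ be the embedding and $w=2\chi_{(0,1/2)}$, and let $h_k$ be the Rademacher functions multiplied by $\chi_{(1/2,1)}$. Then $\omega\equiv1/2$.
- $\dim X=\infty$, and $Y=C[0,1]$ or $Y=L^\infty(0,1)$. Let $T:X\to C[0,1]$ be an isometric embedding, which exists by the Banach–Mazur theorem, and let $w\equiv1$. Take weakly null unit vectors $h_k$, with signs such that $\max Th_k=1$. Then $\omega\equiv1$.
- $X=\ell^2$, and $Y=\mathbb R\times\ell^2$ carries the equivalent norm whose dual norm is
$$\|(a,b)\|_*=\max\{|a|,\|b\|_2\}+\Big(a^2+\sum_j4^{-j}b_j^2\Big)^{1/2}.$$
The dual norm is strictly convex, so *$Y$ is smooth*. The vector $w=(2,0)$ has norm one. Let $Th=(0,h)$ and let $h_k=e_k$ be the unit vector basis. Testing with $(1,e_k)$, whose dual norm tends to $2$, gives $\omega\ge1/2$.

## 3 The algorithm

Fix $\tau>(1+L)/(1-L)$ and a finite cap $\bar\mu>0$, and put $\kappa:=1-L-(1+L)/\tau>0$. We write the two algorithms of [6] with normalized gradients, which makes the exponent of the residual functional drop out.

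**Algorithm 3.1.** *Given $\xi_n$, set $x_n=J^*\xi_n$ and*
$$r_n=F(x_n)-y^\delta,\qquad c_n=(1-L)\|r_n\|-(1+L)\delta .$$
*If $c_n>0$, choose $f_n\in D(r_n)$ and put*
$$g_n=F'(x_n)^*f_n,\qquad \xi_{n+1}=\xi_n-t_ng_n .$$
*The step size is given by one of two rules, fixed in advance.*

*(E) $t_n=\min\{(c_n/G)^{s-1}\|g_n\|^{-s},\ \bar\mu\|r_n\|^{s-1}\}$.*

*(M) $t_n$ is a minimizer on $[0,\bar\mu\|r_n\|^{s-1}]$ of*
$$\Phi_n(t)=\tfrac1{s^*}\|\xi_n-tg_n\|^{s^*}-\tfrac1{s^*}\|\xi_n\|^{s^*}+t\langle g_n,x_n\rangle-tc_n .$$

Rule (E) is [6, Algorithm 4.1] and rule (M) is [6, Algorithm 3.1]. All our results hold for both.

A sequence generated in this way is called a *run*. The discrepancy principle selects the first index $N$ with $\|r_N\|\le\tau\delta$. For $n<N$ we have $c_n\ge\kappa\|r_n\|>0$. Let
$$\mathcal E(\delta):=\sup\|x_N-x^\dagger\|,$$
where the supremum is over all data with $\|y^\delta-y\|\le\delta$ and all runs. We say that the method *regularizes* the problem if $\mathcal E(\delta)\to0$ as $\delta\to0$.

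The following descent property is essentially contained in [6, Sections 4 and 5]. We put
$$\Delta_n:=\Delta(x^\dagger,\xi_n),\qquad \lambda:=\frac\kappa s\min\{(\kappa/G)^{s-1}K^{-s},\bar\mu\}.$$

**Lemma 3.1.** *For an admissible problem the following hold.*

*(i) If $z\in X$ and $\langle g_n,x_n-z\rangle\ge c_n$, then $\Delta(z,\xi_{n+1})\le\Delta(z,\xi_n)$.*

*(ii) The sequence $(\Delta_n)$ is nonincreasing. All iterates lie in the closed ball $B_0$ with centre $x^\dagger$ and radius $\varrho_0=(s\Delta_0/C_s)^{1/s}<\varrho$.*

*(iii) For $n<N$,*
$$\lambda\|r_n\|^{s-1}\le t_n\le\bar\mu\|r_n\|^{s-1},\qquad \Delta_{n+1}\le\Delta_n-\lambda\|r_n\|^s. \tag{7}$$
*In particular, $N<\infty$ if $\delta>0$.*

PROOF. Let $x_n\in B$ and $c_n>0$. By (4),
$$\langle g_n,x_n-x^\dagger\rangle\ge\|r_n\|-\delta-L(\|r_n\|+\delta)=c_n ,$$
so $g_n\ne0$. For every $z$ we have the identity
$$\Delta(z,\xi_{n+1})-\Delta(z,\xi_n)=\Phi_n(t_n)+t_n\big(c_n-\langle g_n,x_n-z\rangle\big).$$
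For rule (E), inequality (3) gives $\Phi_n(t_n)\le-t_nc_n/s$. This is negative, and it is at most $-\lambda\|r_n\|^s$ if $n<N$. Rule (M) gives a value of $\Phi_n$ that is no larger. Induction and (2) now yield (i), (ii) and the last inequality in (7). Finally, convexity gives $\Phi_n(t)\ge-tc_n\ge-t\|r_n\|$, which implies the lower bound on $t_n$. ■

**Remark 3.1.** If $X$ and $Y$ are Hilbert spaces, $s=2$, $G=1$ and $\bar\mu K^2\le\kappa$, then $t_n=\bar\mu\|r_n\|$ for $n<N$. Thus classical Landweber iteration, $x_{n+1}=x_n-\bar\mu F'(x_n)^*r_n$, is a special case.

## 4 On two unstable problems

Let $w$, $T$ and $(h_k)$ be as in Definition 2.1, with $Th_k\not\to0$. Choose $f\in D(w)$, a unit vector $e\in X$ and $\ell\in D(e)$. We may arrange that

$$T^*f=0,\qquad Te=0,\qquad \ell(h_k)=0,\qquad \|T\|\le1,\qquad\|h_k\|\le1. \tag{8}$$

To do so, let $Px=x-\ell(x)e$ and $Qv=v-\langle f,v\rangle w$, and replace $T$ by $QTP$ and $h_k$ by $Ph_k$. This changes $Th_k$ by a sequence that tends to zero in norm. Then rescale $T$ and $(h_k)$. These operations preserve each of the properties $\inf_t\omega(t)>0$ and $\liminf_k\|Th_k\|>0$.

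Since $Y$ is infinite-dimensional, $\mathcal N(f)$ contains a normalized basic sequence $(y_j)$. Let $(\ell_j)$ be dense in the unit ball of the annihilator of $e$, and set
$$Sx=\sum_{j\ge1}2^{-j}\ell_j(x)y_j .$$
Then $S$ is compact, $\|S\|\le1$, $S^*f=0$ and $\mathcal N(S)=\mathbb Re$. Consequently
$$Ax:=\ell(x)w+Sx$$
defines a compact injective operator, and $Ah_k=Sh_k\to0$.

In both problems we take $x^\dagger=0$, $y=0$ and $\xi_0=\ell$. Thus $x_0=e$ and $\Delta_n=\|x_n\|^s/s^*$. We fix $\varrho>2$ satisfying (A2), put $\beta=L/30$, and let $\lambda$ be the constant belonging to $K=4$. Note that $s^*\lambda<1$.

Let $a\in(0,1)$, and let $\phi\in C^\infty(\mathbb R)$ satisfy

$$\phi=0\ \text{ on }(-\infty,a],\qquad 0\le\phi\le1,\qquad|\phi'|\le\beta/\varrho. \tag{9}$$

Our basic operator is

$$F_0(x):=Ax+\phi(\ell(x))\,Tx. \tag{10}$$

It satisfies $F_0'(0)=A$ and $\|F_0'\|\le3+\beta$ on $B$. For $x,\tilde x\in B$ and $h=\tilde x-x$, its linearization error is
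$$\big(\phi(\ell(\tilde x))-\phi(\ell(x))\big)T\tilde x-\phi'(\ell(x))\,\ell(h)\,Tx .$$
Therefore

$$\|F_0(\tilde x)-F_0(x)-F_0'(x)h\|\le2\beta|\ell(h)|. \tag{11}$$

Since $\ell(h)=\langle f,F_0(\tilde x)-F_0(x)\rangle$, condition (4) holds and the problem is admissible.

The next lemma shows that an error in a direction with small image under $A$ cannot be corrected.

**Lemma 4.1.** *Consider an admissible problem with $x^\dagger=0$, $y=0$ and $\|\xi_0\|=1$, and a run with $F(x_n)=Ax_n$ and $F'(x_n)=A$ for all $n\ge m$. Suppose that $\gamma>0$ and $h\in X$ satisfy*
$$\|h\|\le1,\qquad\langle\xi_m,h\rangle\le-\gamma,\qquad\|Ah\|\le L\gamma\delta/2 .$$
*Then $\|x_n\|^{s-1}\ge\gamma/2$ for all iterates with $n\ge m$.*

PROOF. Put $z=-2h/\gamma$. For $n\ge m$,
$$\langle g_n,x_n-z\rangle=\langle f_n,r_n+y^\delta-Az\rangle\ge\|r_n\|-(1+L)\delta\ge c_n .$$
Lemma 3.1(i) gives $\Delta(z,\xi_n)\le\Delta(z,\xi_m)$, that is,
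$$\Delta_n-\langle\xi_n,z\rangle\le\Delta_m-\langle\xi_m,z\rangle\le1-2 .$$
Hence $\|x_n\|^{s-1}=\|\xi_n\|\ge1/\|z\|\ge\gamma/2$. ■

**Theorem 4.1.** *Let $w$, $T$ and $(h_k)$ be as above, normalized by (8), and let $\omega$ be given by (6). There are an admissible problem, with $F$ of class $C^\infty$ and $F'(x^\dagger)$ compact and injective, and a constant $c>0$ with the following property. For every $\delta\in(0,1/\tau)$ there are data with $\|y^\delta-y\|\le\delta$ such that all iterates of all runs satisfy*
$$\|x_n-x^\dagger\|^{s-1}\ge c\,\omega(\delta).$$
*In particular, if (S) fails, there is such a problem for which no stopping rule and no selection of the functionals $f_n$ gives a regularization method.*

PROOF. Take $F=F_0$ with $a=(1-s^*\lambda)^{1/s}$ and $\varepsilon:=\phi(1)>0$. We may assume $\omega(\delta)>0$. Put $\gamma=\lambda\varepsilon\omega(\delta)/2$ and choose $k$ with
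$$\frac{\|w+\delta Th_k\|-1}{\delta}\ge\frac34\omega(\delta),\qquad\|Sh_k\|\le\min\Big\{\frac{\varepsilon\omega(\delta)}4,\frac{L\gamma\delta}2\Big\}.$$

Let $y^\delta=-\delta Th_k$. Then $r_0=w+\delta Th_k$ and $\|r_0\|\ge\langle f,r_0\rangle=1>\tau\delta$. Lemma 3.1 gives $t_0\ge\lambda$ and $\|x_n\|\le a$ for all $n\ge1$. Thus $F(x_n)=Ax_n$ and $F'(x_n)=A$ for $n\ge1$.

Every $f_0\in D(r_0)$ satisfies
$$\delta\langle f_0,Th_k\rangle=\|r_0\|-\langle f_0,w\rangle\ge\|r_0\|-1\ge\tfrac34\delta\,\omega(\delta).$$
It follows that
$$\langle\xi_1,h_k\rangle=-t_0\langle f_0,\varepsilon Th_k+Sh_k\rangle\le-\gamma .$$
Lemma 4.1 proves the assertion for $n\ge1$, with $c=\lambda\varepsilon/4$. It also holds for $n=0$, because $\|x_0\|=1$ and $\omega\le1$. ■

**Remark 4.1.** The failure is due to the iteration. The problem satisfies the benchmark source condition $\xi^\dagger-\xi_0=-A^*f$. Every $x\in B$ with $\Delta(x,\xi_0)\le\Delta(x^\dagger,\xi_0)$ and $\|F(x)-y^\delta\|\le\tau\delta$ obeys
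$$\|x-x^\dagger\|^s\le s\,\ell(x)=s\langle f,F(x)\rangle\le s(\tau+1)\delta .$$
This applies to any Tikhonov minimizer with penalty $\Delta(\cdot,\xi_0)$ whose residual lies between $\delta$ and $\tau\delta$.

If the derivative may be discontinuous, the same error can be produced without any help from the norm of $Y$.

**Theorem 4.2.** *Suppose that some bounded linear operator from $X$ to $Y$ is not compact. Then there is an admissible problem, with $F'(x^\dagger)$ compact and injective, such that $\limsup_{\delta\to0}\mathcal E(\delta)>0$.*

PROOF. Since $X$ is reflexive, we can start from (8) with an arbitrary unit vector $w$ and with $d:=\inf_k\|Th_k\|>0$. The data will be $y^\delta=\delta w$.

*Construction.* Our operator will satisfy $F(e)=w$ and $F'(e)^*f=\ell$. With $f_0=f$ and small $\delta\ge0$, this gives $c_0=1-L-2\delta$. The first step size under rule (E) or (M) is, respectively,
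$$t_0=\min\{(c_0/G)^{s-1},\bar\mu(1-\delta)^{s-1}\}\quad\text{or}\quad t_0=\min\{1-(1-c_0)^{s-1},\bar\mu(1-\delta)^{s-1}\}.$$
Hence $x_1=\alpha(\delta)e$, where $\alpha(\delta)=(1-t_0)^{1/(s-1)}\in(0,1)$ is continuous and strictly increasing in $\delta$.

Put $\alpha_0=\alpha(0)$ and fix $a$ with $\alpha_0(1-s^*\lambda)^{1/s}<a<\alpha_0$. Choose $\phi$ as in (9), equal to a constant $\varepsilon>0$ on $[\alpha_0,\infty)$. Choose a strictly decreasing null sequence $(\delta_j)_{j\ge1}$ such that $\alpha_j:=\alpha(\delta_j)$ satisfies

$$\alpha_j-\delta_j\ge\alpha_0/2>\tau\delta_j,\qquad\alpha_j^s-s^*\lambda(\alpha_j-\delta_j)^s\le a^s. \tag{12}$$

Put $U=\varepsilon T+S$ and $\gamma=\lambda(\alpha_0/2)^{s-1}\beta\varepsilon d/2$. After passing to a subsequence of $(h_k)$ we have
$$\|Sh_j\|\le\min\{\varepsilon d/2,\ L\gamma\delta_j/2\},$$
and hence $\|Uh_j\|\ge\varepsilon d/2$. Let $u_j\in D(Uh_j)$.

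Choose $0<\eta_j\le(\alpha_j-\alpha_0)^2/2$ such that the intervals $[\alpha_j-\eta_j,\alpha_j+\eta_j]$ are disjoint subsets of $(\alpha_0,1)$. Let $\chi\in C_c^\infty(-1,1)$ satisfy $\chi(0)=1$, $0\le\chi\le1$ and $|\chi'|\le2$. We define
$$b(x)=\beta\sum_{j\ge1}\eta_j\,\chi\Big(\frac{\ell(x)-\alpha_j}{\eta_j}\Big)\sin\frac{\langle u_j,Ux\rangle}{\eta_j},\qquad F(x)=F_0(x)+b(x)w .$$
Since $b$ vanishes near $e$, we do have $F(e)=w$ and $F'(e)^*f=\ell$.

*Admissibility.* The function $b$ is smooth off the hyperplane $\ell=\alpha_0$. Since $|b(x)|\le2\beta(\ell(x)-\alpha_0)^2$, it is Fréchet differentiable on this hyperplane too, with derivative zero. At every point,
$$|b'(x)h|\le\beta R(h),\qquad R(h):=2|\ell(h)|+\|Uh\| .$$
In particular $\|F'\|\le3+5\beta\le4$ on $B$. Also $F'(0)=A$, so only (4) remains to be checked.

Let $x,\tilde x\in B$, $h=\tilde x-x$ and $V=F(\tilde x)-F(x)$. If $\ell(x)\le\alpha_0$ and $\ell(\tilde x)\le\alpha_0$, all terms involving $b$ vanish, and (4) follows as for $F_0$. Otherwise $\phi\circ\ell$ equals $\varepsilon$ at one of the two points, and (9) gives
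$$\|QV-Uh\|\le\beta|\ell(h)| .$$
We also have $\|QV\|\le2\|V\|$. From $\langle f,V\rangle=\ell(h)+b(\tilde x)-b(x)$ and the mean value theorem we get $|\ell(h)|\le\|V\|+\beta R(h)$. Together these estimates yield
$$R(h)\le3|\ell(h)|+2\|V\|\le5\|V\|+3\beta R(h),$$
so $R(h)\le10\|V\|$. By (11), the linearization error of $F$ is at most
$$2\beta|\ell(h)|+2\beta R(h)\le3\beta R(h)\le L\|V\| .$$

*The run for $\delta=\delta_j$.* At $x_1=\alpha_je$ we have $b(x_1)=0$ and $b'(x_1)=\beta U^*u_j$, because $Ue=0$. Thus $r_1=(\alpha_j-\delta_j)w$, and $N\ge2$ by (12). With $f_1=f$ we obtain $g_1=\ell+\beta U^*u_j$, and (7) gives
$$\langle\xi_2,h_j\rangle=-t_1\beta\|Uh_j\|\le-\gamma .$$
By Lemma 3.1 and (12), $\|x_n\|\le a$ for $n\ge2$. Hence $F(x_n)=Ax_n$ and $F'(x_n)=A$ for these $n$. Lemma 4.1 shows that $\|x_n\|^{s-1}\ge\gamma/2$ for $n\ge2$, and $\gamma$ does not depend on $j$. ■

**Remark 4.2.** The only choice made in these runs is $f_0=f_1=f$, which is forced if $Y$ is smooth. For $X=Y=\ell^2$ and $\bar\mu\le\kappa/16$, Remark 3.1 shows that classical Landweber iteration fails to regularize a Fréchet differentiable problem with a unique solution and an arbitrarily small cone constant.

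## 5 Convergence results

From now on we freeze every run at its stopping index. That is, we put $t_n=0$, $f_n=0$ and $\xi_n=\xi_N$ for $n\ge N$.

Call a sequence $(h_k)$ *$A$-null* if it is bounded and $Ah_k\to0$. Its weak cluster points lie in $\mathcal N(A)$, so

$$\langle g,h_k\rangle\to0\qquad\text{for every }g\in\mathcal N(A)^\perp. \tag{13}$$

The following lemma replaces continuous dependence on the data by a weaker condition. The use of an iterate with minimal residual is taken from [5].

**Lemma 5.1.** *For an admissible problem, let $(\xi^k_n)_n$ be runs with positive noise levels $\delta_k\to0$ and stopping indices $N_k$. Suppose that*

$$\lim_{k\to\infty}\langle\xi_n^k-\xi^\dagger,h_k\rangle=0\quad\text{for every $n$ and every $A$-null sequence }(h_k). \tag{14}$$

*Then a subsequence of $(x^k_{N_k})$ converges to $x^\dagger$.*

PROOF. Condition (14) passes to subsequences. We may therefore assume that $\Delta_n^k\to d_n$ as $k\to\infty$ for each $n$. The numbers $d_n$ decrease to a limit $d$. Since $\Delta^k_{N_k}\le\Delta^k_n$, it suffices by (2) to show that $d=0$.

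Fix $n$, and choose integers $M_k>n$ tending to infinity so slowly that $\Delta^k_{M_k}\to d$. Let $m=m_k$ minimize $\|r^k_m\|$ over $n\le m\le M_k$. By (7),
$$\|r^k_m\|\le\max\Big\{\tau\delta_k,\Big(\frac{\Delta_0}{\lambda(M_k-n)}\Big)^{1/s}\Big\}\to0 .$$
Hence the vectors $h_k:=x^k_m-x^\dagger$ form an $A$-null sequence by (5).

We now omit the upper index $k$. For $n\le j<\min\{m,N_k\}$, inequality (5) and the choice of $m$ give
$$\|F'(x_j)h_k\|\le2\|F(x_m)-F(x_j)\|+2\|F(x_j)-y\|\le8\|r_j\| .$$
Moreover, $\langle\xi_m-\xi^\dagger,h_k\rangle=\Delta_m+\Delta(x_m,\xi^\dagger)\ge\Delta_{M_k}$. Using (7) we obtain
$$\Delta_{M_k}\le\langle\xi_n-\xi^\dagger,h_k\rangle+8\sum_{j=n}^{m-1}t_j\|r_j\|\le\langle\xi_n-\xi^\dagger,h_k\rangle+\frac{8\bar\mu}\lambda(\Delta_n-\Delta_{M_k}).$$
Letting $k\to\infty$ gives $d\le8\bar\mu\lambda^{-1}(d_n-d)$. Letting $n\to\infty$ gives $d=0$. ■

**Theorem 5.1.** *The method regularizes an admissible problem under each of the following conditions.*

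*(i) $F'$ is continuous on $B$ and $(X,Y)$ has property (S).*

*(ii) $F'(x)$ is compact for every $x\in B$.*

*(iii) $F'(z_k)h_k\to0$ for every sequence $(z_k)$ in $B_0$ and every $A$-null sequence $(h_k)$.*

PROOF. It suffices to verify (14) for an arbitrary sequence of runs with $\delta_k\to0$. The step sizes of these runs are uniformly bounded by (7), and $\xi_n^k-\xi^\dagger\in\mathcal N(A)^\perp$ by (A3).

Assume (i). By (13), it is enough to show that $(\xi^k_n)_k$ is relatively compact for each $n$. This is clear for $n=0$. For the induction step, it suffices to consider a subsequence along which $\xi^k_n$ converges and $n<N_k$. Then $x_n^k\to x\in B_0$ and $r^k_n\to r:=F(x)-y$. If $r=0$, then $t^k_ng^k_n\to0$. If $r\ne0$, then $g_n^k-F'(x)^*f_n^k\to0$, and $(g^k_n)_k$ is relatively compact by Lemma 2.1. In both cases $(\xi^k_{n+1})_k$ has a convergent subsequence.

Assume (iii). Then (14) follows from (13) and
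$$\langle\xi^k_n-\xi^\dagger,h_k\rangle=\langle\xi_0-\xi^\dagger,h_k\rangle-\sum_{j<n}t_j^k\langle f^k_j,F'(x^k_j)h_k\rangle .$$

Finally we show that (ii) implies (iii). After scaling, $\|h_k\|<\varrho-\varrho_0$. Every subsequence has a further subsequence with $z_k\rightharpoonup z\in B_0$ and $h_k\rightharpoonup h\in\mathcal N(A)$. Compactness and (A3) give $F'(z)(z_k-z)\to0$ and $F'(z)h_k\to0$. By (5), both $F(z_k)$ and $F(z_k+h_k)$ tend to $F(z)$. Hence
$$\|F'(z_k)h_k\|\le2\|F(z_k+h_k)-F(z_k)\|\to0.\qquad■$$

Case (ii) is close to the results of [2] and [10]. Theorems 4.1 and 4.2 show that compactness at $x^\dagger$ alone is not enough. Case (iii) covers, for arbitrary $Y$, all bounded linear operators and all admissible problems with $F'(x)=R_xA$ and $\sup_x\|R_x\|<\infty$.

We can now state the main result.

**Theorem 5.2.** *Let $X$ be separable and $s$-convex, and let $Y$ be any real Banach space. Fix $0<L<1$, $\tau>(1+L)/(1-L)$, $0<\bar\mu<\infty$ and one of the rules (E) and (M).*

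*(i) The method regularizes every admissible problem with continuous derivative if and only if $(X,Y)$ has property (S).*

*(ii) The method regularizes every admissible problem if and only if every bounded linear operator from $X$ to $Y$ is compact.*

PROOF. Part (i) follows from Theorems 4.1 and 5.1(i). Part (ii) follows from Theorems 4.2 and 5.1(ii). ■

**Remark 5.1.** We record three consequences.

- Uniform smoothness of $Y$ can be weakened to Fréchet differentiability of the norm, but not to smoothness; see Examples 2.1 and 2.2.
- For $X=L^q(0,1)$, $1<q<\infty$, and continuous derivatives, the data spaces $\ell^1$ and $c_0$ are allowed in part (i). The spaces $L^1(0,1)$, $L^\infty(0,1)$ and $C[0,1]$ are not.
- For $X=\ell^q$ and $Y=\ell^p$ with $1<p,q<\infty$, continuity of the derivative can be dropped exactly when $p<q$. This follows from Pitt's theorem and from the non-compactness of the embedding for $p\ge q$.

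## 6 The error for data in $L^p$

In this section $X$ is an infinite-dimensional Hilbert space, $s=2$ and $C_s=G=1$. Then $\xi_n=x_n$ and $\Delta_n=\frac12\|x_n-x^\dagger\|^2$, and both rules give
$$t_n=\min\{c_n/\|g_n\|^2,\ \bar\mu\|r_n\|\}.$$
Let $Y=L^p(0,1)$ with $1<p<2$, and put $\nu=p-1$. We write $\bar x_n,\bar r_n,\bar f_n,\bar g_n,\bar t_n$ for the run with exact data. The positive constants $c,C,C_0,\dots$ do not depend on $n$, $\delta$ or $y^\delta$.

The first lemma controls the late phase of the iteration. Its proof adapts the argument of DeVore and Temlyakov [4] for the pure greedy algorithm.

**Lemma 6.1.** *For every admissible problem there are $C,a>0$ with the following property. If $\delta>0$ and some iterate satisfies $x_n-x^\dagger=A^*w+v$ with $\|w\|\le W$, $W>0$, then*
$$\|x_N-x^\dagger\|\le C\big(\|v\|+\|x_n-x^\dagger\|^2+(W\delta)^a\big).$$

PROOF. For $x\in B$ and $\|h\|=\varrho/2$, inequality (5) gives
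$$\|F'(x)h\|\le2\|F(x^\dagger+h)-F(x)\|+2\|F(x)-y\|\le\tfrac2{1-L}\|Ah\|+4\|F(x)-y\| .$$
By homogeneity, $\|F'(x)h\|\le C_0(\|Ah\|+\|F(x)-y\|\,\|h\|)$ for all $h\in X$.

We may assume $n\le N$. For $n\le m\le N$ we obtain
$$|\langle x_m-x^\dagger,h\rangle|\le W_m\|Ah\|+V\|h\|,$$
where
$$W_m=W+C_0\sum_{j=n}^{m-1}t_j,\qquad V=\|v\|+2C_0\sum_{j=n}^{N-1}t_j\|r_j\|\le\|v\|+C\Delta_n .$$
If $\|x_N-x^\dagger\|\le2V$, we are done. Otherwise $\|x_m-x^\dagger\|>2V$ for all $m$, and the choice $h=x_m-x^\dagger$ gives
$$\Delta_m\le W_m\|A(x_m-x^\dagger)\|\le2W_m(\|r_m\|+\delta).$$

For $n\le m<N$ this implies $\|r_m\|\ge\Delta_m/(4W_m)$. Put $\gamma=\lambda/(4\bar\mu C_0)$ and $u=C_0t_m/W_m$. By (7),
$$\Delta_{m+1}\le\Delta_m-\tfrac\lambda{\bar\mu}t_m\|r_m\|\le(1-\gamma u)\Delta_m,\qquad W_{m+1}=(1+u)W_m .$$
Since $(1-\gamma u)(1+u)^\gamma\le1$, the product $\Delta_mW_m^\gamma$ is nonincreasing. Together with $\Delta_N\le2(\tau+1)W_N\delta$, this yields
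$$\Delta_N^{1+\gamma}\le\Delta_0\big(2(\tau+1)W\delta\big)^\gamma.\qquad■$$

We turn to the early phase. For $0<\delta\le\eta<1$, let $m$ be the largest integer with $\delta^{\nu^m}\le\eta$. Then $\nu^m|\ln\delta|$ lies between $|\ln\eta|$ and $|\ln\eta|/\nu$. For fixed $\eta$ and $\theta\in(0,1)$ we therefore have

$$\delta^{\nu^m}\ge\eta^{1/\nu},\qquad\theta^{2m}\asymp|\ln\delta|^{-\sigma},\qquad\sigma:=\frac{2\ln\theta}{\ln(p-1)}. \tag{15}$$

**Lemma 6.2.** *Consider an admissible problem with Lipschitz continuous $F'$ and $\|\bar x_n-x^\dagger\|=O(\theta^n)$. Put $\epsilon_n=\theta^{-n}(\|x_n-\bar x_n\|+\delta)$. There are constants $C_1\ge2$ and $C$ such that, for $\eta\le1/C_1$ and $n\le m$, we have $\epsilon_n\le C_1\delta^{\nu^n}$ and*

$$x_{n+1}-\bar x_{n+1}=x_n-\bar x_n-A^*w_n-v_n,\qquad\|w_n\|\le C\theta^n\epsilon_n^\nu,\quad\|v_n\|\le C\theta^{2n}\epsilon_n^\nu. \tag{16}$$

PROOF. We first prove (16) whenever $\epsilon_n\le1$. In that case $\|r_n\|+\|\bar r_n\|\le C\theta^n$ and $\|r_n-\bar r_n\|\le C\theta^n\epsilon_n$. The identity in (16) holds with
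$$w_n=t_nf_n-\bar t_n\bar f_n,\qquad v_n=(F'(\bar x_n)-A)^*w_n+t_n\big(F'(x_n)-F'(\bar x_n)\big)^*f_n .$$
Since $F'$ is Lipschitz continuous, the bound on $v_n$ follows from the bound on $w_n$.

If one of the two runs has stopped, then both residuals, and hence both step sizes, are at most $C\theta^n\epsilon_n$. This suffices.

Otherwise we use that the only element of $D(r)$ is $|r|^\nu\operatorname{sgn}(r)/\|r\|^\nu$. Hölder continuity of $t\mapsto|t|^\nu\operatorname{sgn}t$ gives
$$\|f_n-\bar f_n\|\le C\big(\|r_n-\bar r_n\|/\|r_n\|\big)^\nu ,$$
and therefore
$$\|r_n\|\big(\|f_n-\bar f_n\|+\|g_n-\bar g_n\|\big)\le C\theta^n\epsilon_n^\nu .$$
Next, $t_n=\|r_n\|\,H(c_n/\|r_n\|,\|g_n\|)$, where $H(q,g)=q/\max\{g^2,q/\bar\mu\}$ is Lipschitz continuous on $[\kappa,1]\times[0,K]$. The first arguments of $H$ in the two runs differ by $(1+L)\delta/\|r_n\|$. It follows that $|t_n-\bar t_n|\le C\theta^n\epsilon_n^\nu$, which proves the bound on $w_n$.

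Thus $\epsilon_n\le1$ implies $\epsilon_{n+1}\le C'\epsilon_n^\nu$. Choose $C_1\ge2$ with $C'C_1^\nu\le C_1$. Since $\epsilon_0=\delta$, induction gives $\epsilon_n\le C_1\delta^{\nu^n}\le1$ for $n\le m$. ■

**Theorem 6.1.** *Let $X$ be a separable infinite-dimensional Hilbert space and $Y=L^p(0,1)$ with $1<p<2$. Let $0<\theta<1$ and $\sigma=2\ln\theta/\ln(p-1)$.*

*(i) Every admissible problem with Lipschitz continuous $F'$ and $\|\bar x_n-x^\dagger\|=O(\theta^n)$ satisfies $\mathcal E(\delta)=O(|\ln\delta|^{-\sigma})$ as $\delta\to0$.*

*(ii) If $\theta>L$, there is such a problem with $\|\bar x_n-x^\dagger\|=\theta^n$, $x^\dagger-x_0\in\mathcal R(A^*)$ and $\mathcal E(\delta)\ge c|\ln\delta|^{-\sigma}$ for all sufficiently small $\delta$.*

PROOF. (i) Take $\eta=1/C_1$. We have
$$\bar x_m-x^\dagger=\sum_{n\ge m}\bar t_nF'(\bar x_n)^*\bar f_n ,$$
and both $\bar t_n$ and $\|F'(\bar x_n)-A\|$ are $O(\theta^n)$. Combining this with (16), we obtain $x_m-x^\dagger=A^*w+v$ with $\|w\|\le C$ and
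$$\|v\|\le C\theta^{2m}+C\sum_{n<m}\theta^{2n}\delta^{\nu^{n+1}}\le C\theta^{2m}\Big(1+\sum_{i\ge1}\theta^{-2i}\eta^{\nu^{1-i}}\Big).$$
The last series converges because $\nu<1$. Moreover $\|x_m-x^\dagger\|\le C\theta^m$, since $\epsilon_m\le1$. Lemma 6.1 gives $\mathcal E(\delta)\le C(\theta^{2m}+\delta^a)$, and (15) proves (i).

(ii) *The problem.* Identify $X$ with $\mathbb R\oplus_2\ell^2\oplus_2\ell^2$. Independent Gaussian variables span an isometric copy of $\ell^2$ in $L^p$. Using three disjoint subintervals, we may therefore regard $Y_0=\mathbb R\oplus_p\ell^2\oplus_p\ell^2$ as a subspace of $Y$. If the values of $F$ and the data lie in $Y_0$, the iteration is the same in $Y_0$ as in $Y$.

Let $x^\dagger=0$, $x_0=(1,0,0)$, $\varrho=3$, $\varepsilon=L/9$ and $\alpha=\sqrt{(1-\theta)/\bar\mu}$. Define
$$F(z,u,v)=\alpha\Big(z,\ \Big(\frac{u_k}{1-\varepsilon v_k}\Big)_{k\ge1},\ \Big(\frac{v_k}k\Big)_{k\ge1}\Big).$$
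This operator has bounded first and second derivatives on $B$. The operator $A$ is injective, and $x_0\in\mathcal R(A^*)$.

Only the middle component of $F$ is nonlinear. In its $k$-th coordinate, the linearization error equals the increment of that coordinate multiplied by $\varepsilon(\tilde v_k-v_k)/(1-\varepsilon v_k)$. This factor has modulus at most $6\varepsilon/(1-3\varepsilon)\le L$, so the problem is admissible. For exact data the iterates stay on the first axis. Since $1-\theta<1-L$, the cap is active and $\bar x_n=(\theta^n,0,0)$.

Given $\delta$, choose $k\ge\alpha/(L\delta)$ and $y^\delta=(0,\delta e_k,0)$. The constants below do not depend on $k$. The iterates have the form $x_n=(z_n,u_ne_k,v_ne_k)$, where $z_n,u_n,v_n$ now denote scalars of modulus at most one. The middle component of $r_n$ is $\zeta_ne_k$, where
$$\zeta_n=\frac{\alpha u_n}{1-\varepsilon v_n}-\delta .$$
For $n<N$ put $\psi_n=|\zeta_n|^\nu\operatorname{sgn}(\zeta_n)/\|r_n\|^\nu\in[-1,1]$. The iteration gives

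$$u_{n+1}=u_n-\frac{\alpha t_n\psi_n}{1-\varepsilon v_n},\qquad v_{n+1}\le v_n-\frac{\varepsilon t_n(\zeta_n+\delta)\psi_n}{1-\varepsilon v_n}+\frac{\alpha t_n}k. \tag{17}$$

*The run is short.* Let $q_n=(z_n,u_ne_k,0)$. By the choice of $k$,
$$\|F'(x_n)q_n-r_n\|\le(1+L)\delta .$$
For $n<N$ this gives $\langle g_n,q_n\rangle\ge c_n$. It also gives $\|r_n\|\asymp\|F'(x_n)q_n\|\asymp\|q_n\|$, because $\tau>1+L$. Since $t_n\|g_n\|^2\le c_n$, we get
$$\|q_{n+1}\|^2\le\|q_n\|^2-t_nc_n\le\|q_n\|^2-\lambda\kappa\|r_n\|^2 .$$
So the residuals decay geometrically, and $N\le C|\ln\delta|$.

By (7) and (17), $v_{n+1}\le v_n-c\|r_n\|^{1-\nu}|\zeta_n|^{p}+C\delta$. Summing these inequalities and using $v_0=0$, we obtain

$$|v_N|\ge c\|r_n\|^{1-\nu}|\zeta_n|^{p}-C\delta|\ln\delta|\qquad\text{for every }n<N. \tag{18}$$

*The perturbation grows.* If $\eta$ is sufficiently small, Lemma 6.2 gives $\|r_n\|\ge\alpha\theta^n/2>\tau\delta$ for $n\le m$. Hence $m<N$. The same lemma gives $|\zeta_n|+\delta\le C\theta^n\delta^{\nu^n}$ for $n\le m$.

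Put $\pi_n=|\zeta_n|/\theta^n$, so that $\pi_0=\delta$. For $n<m$, the first relation in (17) yields
$$c\,\theta^n\pi_n^\nu\le|u_{n+1}-u_n|\le C(|\zeta_{n+1}|+|\zeta_n|+2\delta).$$
Thus
$$\pi_{n+1}\ge c'\pi_n^\nu-C_2\delta^{\nu^n},$$
where $c'$ and $C_2$ do not depend on $\eta$. Choose $c''\in(0,1]$ with $c'(c'')^\nu\ge2c''$. Then fix $\eta$ so small that also $C_2\eta^{1-\nu}\le c''$. Induction gives $\pi_n\ge c''\delta^{\nu^n}$ for $n\le m$.

By (15), $|\zeta_m|\ge c\,\theta^m$. Since $1-\nu+p=2$, inequality (18) with $n=m$ becomes
$$\|x_N-x^\dagger\|\ge|v_N|\ge c\,\theta^{2m}-C\delta|\ln\delta| .$$
Another application of (15) completes the proof. ■

**Remark 6.1.** For $2\le p<\infty$ the mapping $D$ is Lipschitz continuous on the unit sphere of $L^p$. The proof of Lemma 6.2 then gives $\epsilon_n\le C^n\delta$ as long as this bound is at most one. Since the error is monotone, the hypotheses of Theorem 6.1(i) imply $\mathcal E(\delta)=O(\delta^a)$ for some $a>0$. The guaranteed rate therefore changes from Hölder type to logarithmic type exactly when $p$ falls below $2$.

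## 7 Conclusions

For capped step sizes and separable $s$-convex solution spaces, we have found the exact geometric conditions behind the stability theorem of [6]. With a continuous derivative the condition is property (S). Without continuity it is the compactness of all bounded linear operators from $X$ to $Y$. Both conditions are independent of the cone constant $L\in(0,1)$.

The counterexamples need derivatives that are non-compact at some points, since admissible problems with compact derivatives, and also linear ones, are regularized in every data space. Even for data in $L^p$ with $1<p<2$, where the theorem of [6] applies, linear convergence for exact data guarantees only a logarithmic rate for noisy data.
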